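# QUASI-POLYNOMIAL STABILITY OF SAMPLING FOR RANDOM BANDLIMITED SURFACES IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandlimited surface is the zero set of a trigonometric polynomial. Existing sampling theorems recover such a surface from exact points, but do not say how accurate the points must be as the bandwidth grows. We bound this accuracy in every fixed dimension $n\ge2$. For a polynomial with independent standard Gaussian coefficients and frequencies up to $K$, the null-space algorithm amplifies arbitrary errors in the sample positions by at most $K^{O(\log K)}$, with high probability. The number of random samples exceeds the degrees of freedom by a polylogarithmic factor, and $O(\log^2K)$ bits per coordinate suffice. More generally, we prove the bound $\exp(O(L\log K))$ after a small random perturbation of any surface that has a positive density of regular curved pieces in every window of $L$ wavelengths, where $\log K\le L\le cK$. Conversely, one empty window of $L$ wavelengths makes the coefficients exponentially ill conditioned in $L$, up to a power of $K$.

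**Index Terms—** bandlimited surfaces; zero crossings; stability; kernel

## 1. INTRODUCTION

Many learning and imaging methods assume that the data lie on a surface. Zou and Jacob [1, 2] describe the surface as the zero set of a trigonometric polynomial $\psi$ with frequency set $\Lambda$. The coefficients of $\psi$ form a null vector of the exponential feature matrix of the data, and $|\Lambda|-1$ exact random samples determine an irreducible surface. Measured points are never exact, so the usefulness of this theory depends on the next singular value of that matrix.

The same question is old in image processing. Curtis and Oppenheim [3] showed that an irreducible bandlimited image is determined by its zero crossings. Reconstruction from crossings was found to be very sensitive to their positions, and later methods used additional information [4, 5]. The uniqueness proofs rest on Bézout's theorem, which does not tell whether the required number of digits grows like a power of the bandwidth or much more slowly.

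The goal of this work is to show that, for a random surface, it grows at most like the square of the logarithm. Let $\Lambda=\{-K,\dots,K\}^n$ with $n\ge2$ fixed, and let $\psi$ have independent standard Gaussian coefficients. We prove that, with high probability, **(a)** the null-space algorithm recovers $\psi$ up to scale from $O(|\Lambda|\log^{2n-2}K)$ random samples, with noise amplification $K^{O(\log K)}$, and **(b)** some $|\Lambda|-1$ of these samples are anchors for the kernel representation of [1], for functions of bandwidth $\Lambda$, with a kernel matrix of condition number $K^{O(\log K)}$. Both follow from a smoothed-analysis result, in the sense of [6], for surfaces that are curved and leave no large gaps.

The proof counts the functions that almost vanish on the surface. If $g$ is one of them, we show that multiplication by $g/\psi$ almost preserves the bandlimited functions on the surface. Such multipliers produce twice as many almost vanishing functions at a slightly larger tolerance. The count cannot double more than about $\log_2|\Lambda|$ times.

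The closest earlier works are the uniqueness theorems [1, 2, 3, 7]. Consistent estimators for a fixed algebraic set under a statistical noise model appear in [8, 9], and [8] notes that a rigorous stability analysis of the plain null-space method is open. The test in [10] concerns goodness of fit for systems with a prescribed condition number. Our results go beyond these in three ways: **(i)** the dependence on the bandwidth is explicit and, to our knowledge, is the first subexponential bound in any fixed dimension, including the plane; **(ii)** the errors may be adversarial; **(iii)** the conditioning is related to the size of the gaps in the surface by both upper and lower bounds.

Several ideas are borrowed. Differentiating a null vector along a family is the device behind Bertini's theorem, and our quantitative form is in the spirit of Yomdin's Sard theorem [11]. The doubling step resembles Castelnuovo's pencil trick. Comparing interpolation points with local degrees of freedom goes back to Landau [12]. Proposition 2 uses the barrier and concentration method of Nazarov and Sodin [13].

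## 2. BACKGROUND

We measure length in units of the shortest wavelength along an axis, so the unit torus of [1] becomes $\mathbb T=\mathbb R^n/K\mathbb Z^n$. Let $V$ be the space of real functions

$$\psi(x)=\sum_{k\in\Lambda}c_k\exp(2\pi\mathrm i\,k^Tx/K),\qquad \Lambda=\{-K,\dots,K\}^n,$$

with $\|\psi\|^2=\sum|c_k|^2$. Its real Fourier basis consists of $1$ and the cosines and sines multiplied by $\sqrt2$. A *standard Gaussian* element of $V$ has independent $N(0,1)$ coordinates in this basis. The surface of $\psi$ is $\mathcal X[\psi]=\{x\in\mathbb T:\psi(x)=0\}$.

Given points $y_1,\dots,y_N$, the null-space estimate is

$$\hat\psi\in\arg\min\Big\{\sum_i f(y_i)^2:\ f\in V,\ \|f\|=1\Big\}.\tag{1}$$

It is the last singular vector of the feature matrix. Its sensitivity is governed by

$$\kappa(\psi)=\min\Big\{\max_{\mathcal X[\psi]}|g|:\ g\in V,\ g\perp\psi,\ \|g\|=1\Big\}.$$

Uniqueness means $\kappa(\psi)>0$. For $n=1$ it typically fails, since a Gaussian polynomial has only about $2K/\sqrt3$ real zeros (see [14]). We assume $n\ge2$ and write $x=(x',x_n)$.

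Fix $0<a<1$ and $L\ge\log K$, and let $\psi_0\in V$ have norm one. We call $p\in\mathcal X[\psi_0]$ a *curved point* if:

- $|\partial_n\psi_0(p)|\ge e^{-L}$;
- $|\psi_0(z)|\le a^{-1}|\partial_n\psi_0(p)|$ for all $z\in\mathbb C^n$ with $|z-p|_\infty\le1$;
- the function $x_n=\gamma(x')$ that describes the surface near $p$ satisfies $|\partial_1^2\gamma(p')|\ge a$.

We call $\psi_0$ *$(a,L)$-dense* if there is a set of curved points, at mutual distance at least $1/2$ in the maximum norm, such that every half-open cube of side $L$ contains at least $aL^n$ of them. Nothing is assumed about the rest of the surface.

## 3. SURFACE RECOVERY FROM SAMPLES

### 3.1. Stability of the noise-free problem

Density alone does not give uniqueness. If $\psi_0=(2+\cos(2\pi x_1/K))\psi_1$, with $\psi_1$ of smaller bandwidth, then $\kappa(\psi_0)=0$. Our main result shows that a very small perturbation removes all obstructions of this kind. All proofs are in Section 5.

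**Proposition 1:** *For $n\ge2$ and $0<a<1$ there are $C,c>0$ with the following property. Let $K\ge C$ and $\log K\le L\le cK$. Let $\psi_0$ be $(a,L)$-dense, let $\xi\in V$ be standard Gaussian, and put $\psi=\psi_0+e^{-4nL}\xi$. Then, with probability at least $1-e^{-L}$,*

$$\kappa(\psi)\ge e^{-CL\log K}.$$

A Gaussian surface is dense at the smallest allowed scale, which gives the following.

**Proposition 2:** *For $n\ge2$ there is $C$ such that, for $K\ge C$, a standard Gaussian $\psi\in V$ satisfies $\kappa(\psi)\ge K^{-C\log K}$ with probability at least $1-2/K$.*

Some restriction on the gaps is necessary.

**Proposition 3:** *If $\mathcal X[\psi]$ is nonempty and misses an open cube of side $L$, with $2\le L\le K/2$, then $\kappa(\psi)\le C_nK^{n/2+1}2^{-L/2}$.*

Thus, if the surface in Proposition 1 has a gap comparable to $L$, and $L/\log K$ is large, then $\log(1/\kappa)$ lies between constant multiples of $L$ and $L\log K$.

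### 3.2. Recovery from noisy samples

We now replace the whole surface by finitely many inexact points.

**Proposition 4:** *In the setting of Proposition 1, there are $C',C$, depending only on $n$ and $a$, with the following property. Draw $N=\lceil C'|\Lambda|(L\log K)^{n-1}\rceil$ independent points $x_i$ from the normalized surface measure of $\mathcal X[\psi]$. With probability at least $1-2e^{-L}$, for all $\sigma\ge0$ and all $y_i$ with $|y_i-x_i|\le\sigma$, the estimate (1) satisfies*

$$\min_\pm\Big\|\hat\psi\pm\frac{\psi}{\|\psi\|}\Big\|\le e^{CL\log K}\sigma .$$

*If $\sigma\le e^{-CL\log K}$, the Hausdorff distance between $\mathcal X[\hat\psi]$ and $\mathcal X[\psi]$ obeys the same bound. For a standard Gaussian $\psi$ and large $K$, these conclusions hold with $L=\log K$ and probability at least $1-3/K$.*

## 4. LEARNING FUNCTIONS ON SURFACES

In [1], a bandlimited function on the surface is written as a sum of Dirichlet kernels centered at anchor points. The weights come from inverting a kernel matrix. When the function has the same bandwidth as the surface, there are $P=|\Lambda|-1$ anchors, and we can bound this inverse. Put $\mathcal D(x,y)=\sum_{k\in\Lambda}\exp(2\pi\mathrm i\,k^T(x-y)/K)$.

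**Proposition 5:** *Under the assumptions and with the probability of Proposition 4, some $P=|\Lambda|-1$ of the samples, say $x_1,\dots,x_P$, have a kernel matrix $\mathbf G=(\mathcal D(x_i,x_l))$ with $\|\mathbf G^{-1}\|\le e^{CL\log K}$. If $f\in V$ and $|b_i-f(x_i)|\le\sigma$, then*

$$\hat f=\sum_i(\mathbf G^{-1}b)_i\,\mathcal D(\cdot,x_i)$$

*satisfies $\min_{t\in\mathbb R}\max_{\mathbb T}|\hat f-f-t\psi|\le e^{CL\log K}\sigma$.*

Labels on the surface therefore determine $f$ off the surface as well, apart from the unavoidable multiple of $\psi$.

## 5. PROOFS

In Sections 5.1–5.4 we work under the assumptions of Proposition 1. Constants depend only on $n$ and $a$, and $K$ is large. We write $X\lesssim Y$ for $X\le e^{CL}Y$, and $O_*(\tau)$ for a quantity of modulus $\lesssim\tau$. Thus every fixed power of $K$ is $\lesssim1$, and $X\gtrsim1$ means $X\ge e^{-CL}$. Tolerances satisfy $\tau\ge\exp(-K^{3/2})$. Implied constants never depend on $\tau$ or on the scale $R$ used below.

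Let $V_s$ be the real space with frequencies in $\{-sK,\dots,sK\}^n$. The index $s$ and the orders of the derivatives that we estimate will be bounded by constants. Such derivatives of $f\in V_s$ are $\lesssim\|f\|$ on $|\operatorname{Im}z|_\infty\le3$.

### 5.1. Patches

Put $\epsilon=e^{-4nL}$. Outside an event of probability $e^{-L}/4$, all coordinates of $\xi$ have modulus at most $K$, and we assume this. Then $|\psi-\psi_0|\le Ce^{-5L}$ on $|\operatorname{Im}z|_\infty\le1$. This remains true if one coordinate of $\epsilon\xi$ is replaced by a complex number of modulus at most $10\epsilon K$.

From the curved points in the definition of density, keep a maximal $A_0$-separated subset, where $A_0\ge4$ is a large constant. Cauchy's estimates and Rouché's theorem give constants $0<\rho_1<\rho_2<1$ such that the following holds at each retained point $p$, for all the perturbations just described. On the polydisc of radius $\rho_2$ about $p$,

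$$|\partial_n\psi/\partial_n\psi_0(p)-1|\le1/2 .$$

Over $\Delta_p=\{|z'-p'|_\infty\le\rho_1\}$, the zeros of $\psi$ in this polydisc form a graph $z_n=\gamma(z')$ with $|\gamma-p_n|\le\rho_2/2$. The function $\gamma$ is holomorphic in $z'$ and in the coefficients.

Put $\rho=\rho_1/(32n)$, and let $Q_p$ be the real cube of half-side $\rho$ about $p'$. Taking $\rho_1$ small, we have $|\partial_1^2\gamma|\ge a/2$ and $|\partial_1\gamma|\le C_0$ on $Q_p$. The graph over $Q_p$ is a *patch*, and $S\subset\mathcal X[\psi]$ is the union of the patches. By density, every cube of side $R\in[4L,K/2]$ contains at least $a_1R^n$ whole patches, for a constant $a_1>0$. We now fix

$$c_0=a_1(2\rho)^{n-1}/4,\qquad J=\lceil60/c_0\rceil .$$

Near a patch, write $f^\circ(z')=f(z',\gamma(z'))$. For $g\in V$ define

$$h_g=(g-g^\circ)/\psi .$$

This function is holomorphic for $z'\in\Delta_p$ and $|z_n-p_n|\le\rho_2$. It is linear in $g$, and $|h_g|\lesssim\|g\|$ because $|\psi|\gtrsim|z_n-\gamma(z')|$.

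**Lemma 1:** *Let $F$ be holomorphic on $\Delta_p$ and real on $Q_p$, with $|F|\le A$.*

*(a) If $A\lesssim1$ and $|F|\le\theta\le1$ on half of $Q_p$, then $|F|\lesssim\theta^{c}$ on $Q_p$, where $0<c<1$.*

*(b) There is a fixed grid of at most $K^C$ points in $Q_p$ such that*

$$\max_{Q_p}|\partial^\alpha F|\le K^C\max_{\rm grid}|F|+Ae^{-K^2}.$$

*Moreover, (c) a set with at most one point on each patch has Lagrange interpolation functions in $V$ of norm $\lesssim1$.*

*Proof.* Let $F_d$ be the Taylor polynomial of total degree $d$. Then

$$|F-F_d|\le A(32n)^{-d}\quad\text{on }Q_p .\tag{2}$$

The Remez inequality of [15], on a cube in $\mathbb R^{n-1}$, gives

$$\max_{Q_p}|F_d|\le(8n)^d\sup_E|F_d|\quad\text{if }E\subset Q_p,\ |E|\ge|Q_p|/2 .\tag{3}$$

For (a), take the largest $d$ with $(32n)^d\le1/\theta$.

For (b), take $d=K^2$. Markov's inequality bounds each first derivative of a polynomial of degree $d$ by $d^2/\rho$ times its maximum on $Q_p$. Hence a grid of spacing at most $\rho/(2nd^2)$ attains at least half of $\max|F_d|$. On the polydisc of radius $2\rho$ we have $|F-F_d|\le A(16n)^{-d}$, so Cauchy's estimates control the derivatives of the remainder.

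For (c), use translates of the product Fejér kernel normalized to equal one at the origin. It is at most $\prod_i\min(1,|x_i|^{-2})$, so the interpolation matrix has off-diagonal row sums at most $1/2$ when $A_0$ is large. ∎

We call the points of $S$ above these grids the *grid points*. There are at most $K^C$ of them.

**Lemma 2:** *Outside a further event of probability $e^{-L}/4$, we have $|\psi|+|\nabla\psi|\gtrsim1$ on $\mathbb T$, and*

$$\max_i\|\psi\,\partial_ig-g\,\partial_i\psi\|_\infty\gtrsim\|g\|\qquad\text{for all }g\in V,\ g\perp\psi .$$

*Proof.* At each point, $(\psi,\nabla\psi)$ has a density $\lesssim1$ in $\mathbb R^{n+1}$. A $\delta$-net of $\mathbb T$ has $\lesssim\delta^{-n}$ points. So the event that $|\psi|+|\nabla\psi|\le\delta$ somewhere has probability $\lesssim\delta$.

Next, take all axis-parallel circles through the lattice $\frac K{2K+1}\mathbb Z^n$ in $\mathbb T$, and shift them by $(\mathrm i,0,\dots,0)$. Their union $\mathcal C$ is connected and has length at most $K^C$. At each $z\in\mathcal C$, the complex number $\psi(z)$ has a planar density $\lesssim1$. Indeed, $\sqrt2\cos2\pi z_1$ and $\sqrt2\sin2\pi z_1$, viewed as real vectors, have determinant $\sinh4\pi$. A $\delta$-net of $\mathcal C$ shows that $\min_{\mathcal C}|\psi|\le\delta$ has probability $\lesssim\delta$. Take $\delta=e^{-CL}$ with $C$ large.

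Let $w$ be the left side of the second claim. Integrating $\nabla(g/\psi)$ along $\mathcal C$ gives $|g-t\psi|\lesssim w$ on $\mathcal C$, for some $t\in\mathbb C$. The discrete Parseval identity on the shifted lattice gives $\|g\|\le\|g-t\psi\|\lesssim w$. ∎

### 5.2. Almost vanishing functions give multipliers

The next lemma says that an almost vanishing function can follow the surface when the surface moves. The cost does not depend on the tolerance.

**Lemma 3:** *Outside a further event of probability $e^{-L}/4$, the following holds for all $\tau$ and all $1\le i\le s\le J+1$. Let $f\in V_s$ satisfy $\|f\|\le1$ and $|\partial_n^lf|\le\tau$ on $S$ for $0\le l<i$. Then, for each Fourier basis function $\phi$ of $V$, there is $\dot f\in V_s$ with $\|\dot f\|\lesssim1$ and*

$$\partial_n^l\dot f=\phi\,\frac{\partial_n^{l+1}f}{\partial_n\psi}+O_*(\tau)\quad\text{on }S,\qquad0\le l<i.\tag{4}$$

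*Proof.* For $\tau>1$ take $\dot f=0$. Otherwise we may round $\tau$ up to a power of two. This leaves at most $K^C$ choices of $(i,s,\phi,\tau)$. Fix one, and condition on all coordinates of $\epsilon\xi$ except the coefficient $t$ of $\phi$.

Let $M(t)$ send $f\in V_s$ to the values of $\partial_n^lf$, $l<i$, at the grid points $(x',\gamma_t(x'))$. This matrix is holomorphic and has norm $\lesssim1$ for $|t|\le10\epsilon K$. Let $\tilde M(t)$ be its Taylor polynomial of degree $K^2$. For $|t|\le\epsilon K$, both $M-\tilde M$ and $M'-\tilde M'$ have norm $\lesssim5^{-K^2}\le\tau$.

For real $t$, let $\Pi(t)$ be the orthogonal projection onto the graph

$$\{(f,y):\tilde M(t)f=\tau y\}.$$

We have $\Pi=B(B^TB)^{-1}B^T$, where $B$ stacks $I$ and $\tilde M/\tau$. Each entry of $\Pi$ is therefore a rational function of degree at most $K^C$ with values in $[-1,1]$. Unless it is constant, it takes each value at most $K^C$ times, so its total variation is at most $2K^C$. Hence

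$$\int_{\mathbb R}\|\Pi'(t)\|\,dt\le K^C,$$

whatever the value of $\tau$. The density of $t$ is at most $1/\epsilon\lesssim1$. Markov's inequality and a union bound give $\|\Pi'(t)\|\lesssim1$ for all the choices at once, with the stated probability.

Given $f$, put $y=\tilde M(t)f/\tau$, so that $\|y\|\lesssim1$. Let $(\dot f,\dot y)=\Pi'(t)(f,y)$. The curve $t'\mapsto\Pi(t')(f,y)$ lies on the moving graph and passes through $(f,y)$ at $t'=t$. Differentiating gives

$$\tilde M'f+\tilde M\dot f=\tau\dot y .$$

Since $\partial_t\gamma_t=-\phi/\partial_n\psi$, this is (4) at the grid points. Lemma 1(b) extends it to $S$. ∎

From now on we fix $\psi$ outside the three exceptional events. The rest of the proof of Proposition 1 is deterministic.

A function $u$ on $S$ is a *$\tau$-multiplier of $V_s$* if $|u|\lesssim1$ and there is a linear map $T:V_s\to V_s$ with

$$\|T\|\lesssim1,\qquad Tf=uf+O_*(\tau\|f\|)\ \text{ on }S.$$

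Constants of size $\lesssim1$ are multipliers. Composing the maps shows that a product of boundedly many multipliers is a multiplier. So is a sum of at most $K^C$ multipliers with uniform implied constants.

**Lemma 4:** *Let $g\in V$ satisfy $\|g\|\lesssim1$ and $|g|\lesssim\tau$ on $S$. For $|\alpha|\le J$, the function $\partial^\alpha h_g$ is a $\tau$-multiplier of $V_{|\alpha|+1}$.*

*Proof.* Put $s=|\alpha|+1$. The function $f=\psi^s\partial^\alpha(g/\psi)$ is a sum of products of $s$ derivatives of $g$ and $\psi$, so it lies in $V_s$. Near a patch,

$$f=\psi^s\partial^\alpha h_g+\psi^s\partial^\alpha(g^\circ/\psi).$$

The last term is a combination of derivatives of $g^\circ$, with coefficients that are polynomials in the derivatives of $\psi$. By Lemma 1(b), this term and its derivatives are $O_*(\tau)$ on $S$. Hence, on $S$,

$$\partial_n^lf=O_*(\tau)\ \ (l<s),\qquad\partial_n^sf=s!\,(\partial_n\psi)^s\,\partial^\alpha h_g+O_*(\tau).$$

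Apply Lemma 3 successively with $i=s,s-1,\dots,1$ and basis functions $\phi_1,\dots,\phi_s$, rescaling at each step. We obtain an element of $V_s$, of norm $\lesssim1$, that equals $\phi_1\cdots\phi_s\,\partial^\alpha h_g+O_*(\tau)$ on $S$. Each basis function of $V_s$ is a bounded combination of at most $2^s$ such products. Define $T$ on the basis accordingly. ∎

### 5.3. The multipliers vary along the surface

We must rule out that $h_g$ is nearly constant on each patch. The patches are disconnected, so the constants could differ from patch to patch. This is where curvature and density are used.

**Lemma 5:** *There is $C_1$ such that every unit vector $g\perp\psi$ in $V$ satisfies*

$$\max_p\max_{Q_p}\big(|g^\circ|+|\nabla h_g^\circ|\big)\ge e^{-C_1L}.$$

*Proof.* Suppose not. Put $\tau=e^{-C_1L}$ and $h=h_g$. By Lemma 2, one of the functions $W=\psi\,\partial_ig-g\,\partial_i\psi$ has $\|W\|_\infty\gtrsim1$. Let $w=W/\|W\|_\infty\in V_2$, and translate so that $|w(0)|=1$.

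Consider the cubes $\Omega_R=[R,2R]^n$ with $C_2L\le R\le C_1L$. The constant $C_2$ will be large and independent of $C_1$. We take $c\le1/(2C_1)$ in Proposition 1, so these cubes embed in $\mathbb T$. We will show that $w$ is exponentially small on a fixed fraction of each cube, and that this is impossible.

*Step 1: the vertical derivatives of $h$ are small on many patches.* Put $U_l=(\partial_n^lh)^\circ$. We construct constants $1=\beta_0>\dots>\beta_J>0$ such that all but $ja_1R^n/(2J)$ of the patches in $\Omega_R$ satisfy

$$|\nabla U_0|,\ |U_1|,\dots,|U_j|\le e^{-\beta_jR}\quad\text{on }Q_p.\tag{5}$$

For $j=0$ this holds because $\tau\le e^{-R}$. Assume it for $j-1$. By Lemma 4, $u=\partial_n^jh$ and $v=\partial_1\partial_n^{j-1}h$ are $\tau$-multipliers of $V_{j+1}$. On a patch satisfying (5) for $j-1$, the chain rule and Lemma 1(b) give

$$v+(\partial_1\gamma)u=\partial_1U_{j-1}=O_*(e^{-\beta_{j-1}R}).\tag{6}$$

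Let $m$ be a large constant, and put $m'=\lceil2C_0m\rceil+1$ and $\theta=\exp(-\beta_{j-1}R/(4m'))$. Call such a patch *bad* if $|u|\ge\theta$ over more than half of $Q_p$. Suppose that more than $a_1R^n/(2J)$ patches are bad.

Since $|\partial_1^2\gamma|\ge a/2$, the slopes $\partial_1\gamma$ attained on $\{|u|\ge\theta\}$ in a bad patch form a set of measure at least $a\rho/2$. Average over the translates of $m^{-1}\mathbb Z$. We obtain a $1/m$-separated set $\Sigma$ of at most $m'$ slopes and a finite set $X$ on the bad patches such that:

- each point of $X$ has $|u|\ge\theta$ and slope in $\Sigma$;
- points of equal slope lie on different patches;
- $|X|\ge m\,a\rho\,a_1R^n/(4J)$.

Taylor expansion of the exponentials approximates every $f\in V_{J+1}$ on $\Omega_R$, with error $\lesssim e^{-R}\|f\|$, by a polynomial of degree at most $CR$. These polynomials form a space of dimension at most $C'R^n$. Fix $m$ so large that $|X|>C'R^n$. Then there are weights $\omega_y$ that annihilate the polynomials, with $\max_y|\omega_y|=\omega_x=1$ for some $x\in X$. Since $|X|\lesssim1$,

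$$\Big|\sum_{y\in X}\omega_yf(y)\Big|\lesssim e^{-R}\|f\|\qquad(f\in V_{J+1}).\tag{7}$$

Let $b_x$ be the slope at $x$. By Lemma 1(c), there is $\ell\in V$ of norm $\lesssim1$ that equals one at $x$ and zero at the other points of $X$ with slope $b_x$. Consider the multiplier

$$\mu=\prod_{b\in\Sigma\setminus\{b_x\}}(v+bu),$$

and let $T$ be its map. By (6), $\mu=O_*(e^{-\beta_{j-1}R})$ at the points of $X$ of every other slope. Also $|\mu(x)|\ge(\theta/2m)^{m'}$ when $C_2$ is large. Applying (7) to $T\ell$ gives

$$(2m)^{-m'}e^{-\beta_{j-1}R/4}\lesssim e^{-R}+\tau+e^{-\beta_{j-1}R}\le3e^{-\beta_{j-1}R}.$$

This is false for $R\ge C_2L$ with $C_2$ large. Hence at most $a_1R^n/(2J)$ patches are bad. On the others, Lemma 1(a) gives $|U_j|\lesssim\theta^c$. This proves (5) with $\beta_j=c\beta_{j-1}/(8m')$, where $c$ is the exponent of that lemma.

Thus at least $a_1R^n/2$ patches satisfy (5) for $j=J$. Call them *good*. On a good patch, Lemma 1(b) and the chain rule give $|\partial^\alpha h|\lesssim e^{-\beta_JR}$ for $1\le|\alpha|\le J$. Since

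$$W=\psi^2\partial_ih+\psi\,\partial_ig^\circ-g^\circ\partial_i\psi,$$

we conclude, for $C_2$ large, that

$$|\partial_n^lw|\le e^{-\beta_JR/2}\quad\text{on the good patches},\qquad0\le l<J.\tag{8}$$

*Step 2: $w$ is small on a fixed fraction of $\Omega_R$.* Cut each vertical line of $\Omega_R$ into $q$ segments of length $Y=R/q$, where $q$ is a large constant. On average, a segment crosses at least $2c_0Y$ good patches. The crossings are $2$-separated, so no segment has more than $Y$. Hence a fraction at least $c_0$ of the segments have at least $c_0Y$ crossings.

Fix such a segment, with crossings $t_1<\dots<t_\nu$. Regard $w$ as an entire function of the vertical variable. It has exponential type at most $4\pi$ and is bounded by one on the real line, so $|w(z)|\le e^{4\pi|\operatorname{Im}z|}$. Put $\varpi(z)=\prod_l(z-t_l)^J$.

At least half of the points $t$ of the segment are at distance at least $1/4$ from all the $t_l$. For such $t$, the residue theorem gives

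$$w(t)=\frac1{2\pi\mathrm i}\oint_{|z-t|=3Y}\frac{\varpi(t)\,w(z)\,dz}{\varpi(z)(z-t)}-\sum_l\frac1{2\pi\mathrm i}\oint_{|z-t_l|=1/8}\frac{\varpi(t)\,w_l(z)\,dz}{\varpi(z)(z-t)},$$

where $w_l$ is the Taylor polynomial of degree $J-1$ at $t_l$. The first term is at most $2^{-\nu J}e^{12\pi Y}\le e^{-2Y}$, by the choice of $J$. On the $l$-th small circle,

$$\prod_{l'}|z-t_{l'}|\ge\tfrac18(l-1)!\,(\nu-l)!\ge(\nu/C)^\nu .$$

Also $|\varpi(t)|\le Y^{\nu J}$ and $c_0Y\le\nu\le Y$. By (8), the sum is at most $C^{JY}e^{-\beta_JR/2}$, which is at most $e^{-2Y}$ for large $q$. Therefore

$$|w|\le e^{-R/q}\quad\text{on a subset of }\Omega_R\text{ of volume at least }c_0R^n/2.\tag{9}$$

*Step 3: the logarithmic integral.* For a real unit vector $\vartheta$, put $F(z)=w(z\vartheta)$. Then $|F(0)|=1$ and $|F(z)|\le e^{\varsigma|\operatorname{Im}z|}$, with $\varsigma=4\pi\sqrt n$. By Cauchy's estimate, $|F(\mathrm iy_0)|\ge1/2$ for a constant $y_0>0$. The Poisson inequality for functions of exponential type [16] reads

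$$\log|F(\mathrm iy_0)|\le\varsigma y_0+\frac1\pi\int_{\mathbb R}\frac{y_0\log|F(t)|}{t^2+y_0^2}\,dt .$$

Since $|w|\le1$, integration over $\vartheta$ yields

$$\int_{|x|\ge1}\frac{\log(1/|w(x)|)}{|x|^{n+1}}\,dx\le C_n .$$

By (9), each cube $\Omega_R$ with $R=2^iC_2L\le C_1L$ contributes at least a positive constant independent of $C_1$. These cubes have disjoint interiors. Taking $C_1/C_2$ large gives a contradiction. ∎

### 5.4. Doubling, and the proof of Proposition 1

Let $r(\tau)$ be the largest dimension of a subspace of $V$ on which $\max_S|g|\le\tau\|g\|$. Then $r(\tau)\ge1$, because of $\psi$.

**Lemma 6:** *There is $C_3$ such that, for $\exp(-K^{3/2})\le\tau\le e^{-C_3L}$,*

$$r(e^{C_3L}\tau)-1\ge2\,(r(\tau)-1).$$

*Proof.* We may assume $r=r(\tau)\ge2$. Let $E$ be a subspace attaining $r$, and let $E'=E\cap\psi^\perp$. Its dimension $\nu$ is at least $r-1$.

*A multiplier with many simple zeros.* By Lemma 5, each unit vector $g\in E'$ has $|\nabla h_g^\circ|\gtrsim1$ at some point. The second derivatives are $\lesssim1$. So the gradient stays nearly constant on a ball of radius $\gtrsim1$ inside some $Q_p$, and $h_g^\circ$ oscillates by $\gtrsim1$ on the concentric ball of half the radius.

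For $\eta>0$, let $\mathcal Y$ be the set of points $x$ on a patch such that $x'$ is at distance at least $\eta$ from $\partial Q_p$ and $|\nabla h_g^\circ(x')|\ge\eta$ for some unit vector $g\in E'$. This set is compact. By the previous paragraph, we can fix $\eta\gtrsim1$ so that

$$\max_{\mathcal Y}|h_g|\gtrsim\|g\|\qquad(g\in E').\tag{10}$$

Choose $x_1,\dots,x_\nu\in\mathcal Y$ that maximize the modulus of the evaluation determinant of the space $\{h_g:g\in E'\}$. Cramer's rule gives $h_i=h_{g_i}$ with $h_i(x_l)=\delta_{il}$ and $|h_i|\le1$ on $\mathcal Y$. By (10), $\|g_i\|\lesssim1$. For each $i$, choose a unit vector $\tilde g_i\in E'$ such that $\tilde h_i=h_{\tilde g_i}$ satisfies $|\nabla\tilde h_i^\circ(x_i')|\ge\eta$. Put

$$\mu=\sum_{i=1}^\nu\big(\tilde h_i-\tilde h_i(x_i)\big)h_i^2 .$$

By Lemma 4, $\mu$ is a $\tau$-multiplier of $V$. Let $T$ be its map. By construction,

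$$\mu(x_l)=0,\qquad|\nabla\mu^\circ(x_l')|=|\nabla\tilde h_l^\circ(x_l')|\ge\eta .$$

Applying the map of the multiplier $h_i$ to the constant function $1$ gives $\ell_i\in V$ with $\|\ell_i\|\lesssim1$ and $\ell_i(x_l)=\delta_{il}+O_*(\tau)$.

*Choice of a level.* The first two derivatives of $\mu^\circ$ and $\ell_i^\circ$ are $\lesssim1$. Hence, when $C_3$ is large, there is $\lambda_0\in(0,1]$ with $\lambda_0\gtrsim1$ and the following property. For every $\lambda\in[0,\lambda_0]$ there are points $y_l\in S$ near $x_l$ with

$$\mu(y_l)=\lambda,\qquad|\ell_i(y_l)-\delta_{il}|\le1/(2\nu).$$

There are at most $K^C$ grid points, so we can choose $\lambda$ such that

$$|\mu-\lambda|\gtrsim1\quad\text{at every grid point}.\tag{11}$$

Inverting the matrix $(\ell_i(y_l))$ gives $\ell_i^*\in V$ with $\|\ell_i^*\|\lesssim1$ and $\ell_i^*(y_l)=\delta_{il}$.

*The count.* Consider the pairs $(f,g)\in V\times E$ for which

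$$F=Tf-\lambda f+g\ \in\ \operatorname{span}(\ell_1^*,\dots,\ell_\nu^*).$$

These are $|\Lambda|-\nu$ linear conditions on $|\Lambda|+r$ unknowns. So the pairs form a space of dimension at least $r+\nu$.

For such a pair, $F=\sum_lF(y_l)\ell_l^*$. Since $\mu(y_l)=\lambda$ and $g\in E$, each $F(y_l)$ is $O_*(\tau(\|f\|+\|g\|))$. Hence

$$\|F\|\lesssim\tau(\|f\|+\|g\|).$$

For large $C_3$, this bound and $g=F-Tf+\lambda f$ imply $\|g\|\lesssim\|f\|$. In particular, $f$ determines the pair, so the functions $f$ form a space of dimension at least $r+\nu\ge2r-1$. On $S$ they satisfy

$$(\mu-\lambda)f=F-g+O_*(\tau\|f\|)=O_*(\tau\|f\|).$$

By (11) and Lemma 1(b), $\max_S|f|\lesssim\tau\|f\|$. ∎

*Proof of Proposition 1.* Put $k=\lceil\log_2|\Lambda|\rceil$ and $\tau_0=e^{-kC_3L}$. For large $K$ we have $\tau_0\ge\exp(-K^{3/2})$. If $r(\tau_0)\ge2$, then $k$ applications of Lemma 6 give $r(1)-1\ge2^k\ge|\Lambda|$, which is impossible. So $r(\tau_0)=1$.

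If a nonzero $g\perp\psi$ had $\max_S|g|\le\tau_0\|g\|$, the span of $g$ and $\psi$ would give $r(\tau_0)\ge2$. Therefore

$$\max_S|g|\ge\tau_0\|g\|\quad\text{for all }g\perp\psi,\qquad\tau_0\ge e^{-CL\log K}.\tag{12}$$

The exceptional events have total probability less than $e^{-L}$. ∎

### 5.5. The remaining propositions

*Proof of Proposition 2.* Let $\xi_0$ be standard Gaussian, and put $u=\xi_0/\sqrt{|\Lambda|}$ and $L=\log K$. Let $\|\cdot\|_*$ be the maximum norm on the complex polydisc of radius two, and put $u_*(x)=x_n-x_1^2$.

Suppose that $\|u\|\le2$, which fails with probability at most $e^{-c|\Lambda|}$. There are constants $\delta,a>0$ with the following property. If $j$ is an integer point and $\|u(j+\cdot)-u_*\|_*<\delta$, then $u/\|u\|$ has a curved point within $1/4$ of $j$. This follows from Cauchy's estimates and the implicit function theorem.

Put $\chi(u)=\max(0,\delta-\|u-u_*\|_*)$. As $K\to\infty$, the field $u$ converges in law, locally uniformly on $\mathbb C^n$, to the stationary Gaussian field with spectral measure uniform on $[-1,1]^n$. The support of the limit law contains $u_*$, because real square-integrable functions with this spectrum approximate real polynomials locally uniformly. Hence $\mathbb E\chi(u)\ge c$ for large $K$.

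For a block $B$ of $\lfloor L/4\rfloor^n$ integer points, let $F=\sum_{j\in B}\chi(u(j+\cdot))$. By stationarity, $\mathbb EF\ge c|B|$. The submean inequality and Parseval's identity give

$$\sum_{j\in B}\|v(j+\cdot)\|_*^2\le CK^n\|v\|^2\qquad(v\in V).$$

So $F$ is a $C\sqrt{|B|}$-Lipschitz function of $\xi_0$. Gaussian concentration gives $F\ge c|B|/2$ except with probability $\exp(-c'L^n)$.

There are $K^n$ blocks, and $n\ge2$. After decreasing $a$, we find that $\psi_0=\xi_0/\|\xi_0\|$ is $(a,\log K)$-dense with probability at least $1-1/K$. Apply Proposition 1 with an independent $\xi$. The law of $\psi_0+e^{-4nL}\xi$ is rotation invariant, so its direction is distributed as that of a standard Gaussian. Since $\kappa$ depends only on the direction, the result follows. ∎

*Proof of Proposition 3.* Center the cube at the origin. Put $q=\lfloor L/2\rfloor$, $m=\lfloor(K-1)/q\rfloor$, and

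$$b(x)=\prod_{i=1}^n\left(\frac{\sin((2m+1)\pi x_i/K)}{(2m+1)\sin(\pi x_i/K)}\right)^q .$$

Since $m+1\ge2K/L$, we have $|b|\le2^{-q}$ outside the cube. The functions $b$ and $b\sin(2\pi x_1/K)$ lie in $V$ and are orthogonal by parity. As $b(0)=1=\|b\|_\infty$, Bernstein's inequality shows that both have maximum at least $c/K$, and hence norm at least $cK^{-n/2-1}$. Their span contains a unit vector orthogonal to $\psi$, and this vector gives the bound. ∎

*Proof of Proposition 4.* Fix $\psi$ as in Section 5.2. By Lemma 2 the surface is smooth. A coordinate circle not contained in it meets it at most $2K$ times, so its area is at most $2nK^n$. The sampling law therefore dominates $cK^{-n}$ times the uniform law on each $Q_p$, lifted to its patch.

Let $d=\lceil C_4L\log K\rceil$, with $C_4$ large. The sets $\{|H|>s\}$, where $H$ is a polynomial of degree at most $d$ in $n-1$ variables and $s\ge0$, have VC dimension $O(d^{n-1})$. The ε-net theorem [17] says that $M\ge C\cdot\mathrm{VC}$ independent points meet every set of measure at least $1/2$ in a class, except with probability $e^{-cM}$. Combine this with Chernoff's bound and a union bound over the patches. For large $C'$, with probability at least $1-e^{-L}$, the samples on each patch meet every such set that fills at least half of $Q_p$.

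Let $g\perp\psi$ be a unit vector, and let $s=\max_i|g(x_i)|$. Apply the preceding property, together with (2) and (3), to the Taylor polynomial of $g^\circ$ on each patch. This gives

$$\max_S|g|\le(8n)^ds+e^{CL}4^{-d}.$$

For large $C_4$ the last term is at most $\tau_0/2$. By (12),

$$\max_i|g(x_i)|\ge e^{-CL\log K}\|g\|\qquad(g\perp\psi).\tag{13}$$

The unit vector $\psi/\|\psi\|$ is $O_*(\sigma)$ at the points $y_i$. Since $N\lesssim1$, the minimizer $\hat\psi$ is $O_*(\sigma)$ at the $y_i$, and hence at the $x_i$. Its component orthogonal to $\psi$ has the same values at the $x_i$. So (13) gives the coefficient bound.

For small $\sigma$, the two normalized functions are close in $C^1$, up to sign. By Lemma 2, at a zero of either one, the other has gradient $\gtrsim1$. Moving along that gradient gives the Hausdorff bound, after enlarging $C$. The Gaussian case follows from the last paragraph of the proof of Proposition 2. ∎

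*Proof of Proposition 5.* Among the samples, choose $P$ points that maximize the modulus of the evaluation determinant on $\psi^\perp$. By Cramer's rule, the maximum of $|g|$ over all samples is at most $P$ times its maximum over these points. By (13), the evaluation map $A:\psi^\perp\to\mathbb R^P$ has an inverse of norm at most $e^{CL\log K}$.

The function $\mathcal D(\cdot,x_i)$ represents evaluation at $x_i$ and lies in $\psi^\perp$. Hence $\mathbf G=AA^T$ and $\hat f=A^{-1}b$. If $f_\perp$ is the projection of $f$ onto $\psi^\perp$, then $\hat f-f_\perp=A^{-1}(b-Af_\perp)$. Both claims follow. ∎

## 6. CONCLUSION

In every fixed dimension $n\ge2$, a Gaussian bandlimited surface and its defining function can be recovered, with high probability, from a near-minimal number of samples known to $O(\log^2K)$ bits. After a small random perturbation, the same argument covers any surface with a positive density of regular curved pieces, at a cost governed by the size of its gaps. We have not proved that the amplification is polynomial in $K$; the extra logarithm in the exponent is the number of doubling steps. Stability from exactly $|\Lambda|-1$ independent samples, and the conditioning of the anchors for functions of larger bandwidth than the surface, also remain open here.
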